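# Rank Earns Its Share: Worst-Case Guarantees for Sparse plus Low-Rank Compression of LLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse plus low-rank compression replaces an $m\times n$ weight matrix by an N:M sparse matrix plus a matrix of rank $r$. We ask what fraction of the pruning error the low-rank part is *guaranteed* to remove. Let $q=1-N/M$. For every weight matrix and every diagonal Hessian, we prove that joint optimization removes at least $r(m+n-r)/(qmn)$, up to a small additive overhead in the rank. This fraction is the number of low-rank parameters divided by the number of pruned weights. For a general Hessian, the same bound holds with $n$ in the numerator multiplied by a conditioning factor.

We also determine the exact worst cases of two simpler pipelines. For square 2:4 layers with diagonal Hessians and $1\ll r\ll n$, fitting the pruning residual guarantees exactly $r/n$, refitting on the pruning mask guarantees exactly $2r/n$, and joint optimization guarantees at least $(4-o(1))r/n$. Over all Hessians, our bound has the optimal order, and its constant is asymptotically optimal for tall layers.

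## 1 Introduction

A low-rank correction recovers part of the accuracy that a large language model (LLM) loses under N:M pruning. EoRA [4] computes the correction after pruning. OATS [3], HASSLE-free [2] and the 3BASiL method of Makni, Meng and Mazumder [1] optimize both components together. The experiments in [1] show a clear advantage for joint optimization. The theory there concerns convergence of the iterates and does not say how good a decomposition exists. We study the following question.

> *For arbitrary weights, how much of the N:M pruning error can rank $r$ always remove?*

A truncated SVD of the residual removes the fraction $r/\min(m,n)$, and we know of no better published guarantee. Counting parameters suggests a larger number. Rank-$r$ matrices form a set of dimension $r(m+n-r)$, and there are $qmn$ pruned weights. A uniformly random *linear subspace* of that dimension would remove the ratio of these two numbers on average. Low-rank matrices need not do as well. Without a sparse part, rank $r$ captures only the fraction $r/n$ of the squared norm of an orthogonal matrix, about half of its share.

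**Contributions.**

- We prove that an N:M sparse part lets the low-rank part earn its full share, for all weights and all diagonal Hessians. We also give a bound for every Hessian (Theorem 1). For bounded aspect ratios, the rank overhead is $O(1+(r/m)\log m)$.
- For 2:4 sparsity we give an explicit construction with an overhead of one (Proposition 1).
- We find the exact worst cases when the pruned matrix, or only its mask, is frozen (Theorem 2), and we bound what any method can guarantee (Theorem 3).

## 2 Guaranteed error reduction via mask redesign

### 2.1 Problem formulation

Let $W\in\mathbb R^{m\times n}$ be the weights of a layer with $m$ inputs, and let $H=X^\top X+\lambda I\succ0$ be its regularized Hessian. Write $\|A\|_H^2=\operatorname{tr}(A^\top HA)$. Fix integers $0<N<M$ with $M\mid m$, and put $p=N/M$ and $q=1-p$.

The rows are divided into *bands* of $M$ consecutive rows. A *group* is the intersection of a band with a column. A *mask* contains exactly $N$ positions of each group, and a matrix is N:M sparse if it is supported on a mask. Up to a factor $1/2$, the layer-wise problem of [1] is
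$$
\mathrm{OPT}_r=\inf\big\{\|W-S-L\|_H^2:\ S\text{ is N:M sparse},\ \operatorname{rank}L\le r\big\}.\tag{1}
$$
Thus $\mathrm{OPT}_0$ is the error of optimal pruning. We call $1-\mathrm{OPT}_r/\mathrm{OPT}_0$ the *gain*. Define
$$
\theta(r)=\frac{r(m+n-r)}{qmn},\qquad r_0=\min\{r\in\mathbb N:\theta(r)\ge1\}.
$$

Let $H_{\rm b}$ be the block-diagonal part of $H$, with one block per band. Throughout, $\mu\in(0,1]$ is any number for which some positive diagonal matrix $\Delta$ satisfies
$$
H\succeq\mu\Delta,\qquad H_{\rm b}\preceq\Delta .\tag{2}
$$
Such a number always exists. For diagonal $H$, as in the OATS objective, we can take $\mu=1$. If the band blocks of $X^\top X$ have spectral norm at most $\beta$, we can take $\mu=\lambda/(\lambda+\beta)$.

Consider a column $w$ with pruned set $E$, so that $|E|=qm$, and with low-rank part $l$. Optimizing the retained weights leaves the error
$$
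\min_{s:\,s_E=0}\|w-l-s\|_H^2=\|(w-l)_E\|_{G_E}^2,\qquad G_E=\big((H^{-1})_{EE}\big)^{-1}.\tag{3}
$$

### 2.2 A two-step construction for 2:4 sparsity

The construction uses the column space of $L$ twice. It first reproduces the worst columns exactly, and it then serves as a random subspace for all the other columns.

Start from a pruned matrix. Partition the rows into sets $I_1,\dots,I_k$, each meeting every band at most once. Let $u_a$ be any vector supported on $I_a$, and let $\sigma$ shift each band cyclically.

**Exact-fit step.** Pair up the $2k$ columns with the largest pruning errors, and give the $a$-th pair $(w,w')$ new masks. In a band disjoint from $I_a$, make the two masks complementary. In a band containing $i\in I_a$, both columns retain $i$, both prune $\sigma(i)$, and each retains a different one of the other two rows.

The low-rank parts of $w$ and $w'$ will be $x_a+z$ and $x_a-z$, where $z$ is common to all pairs. The sets $\sigma(I_a)$ partition the rows, so we may define $z=(w-w')/2$ on $\sigma(I_a)$. For $\varepsilon>0$, set
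$$
x_a=\begin{cases}(w+w')/2&\text{on }\sigma(I_a),\\ w-z&\text{on rows pruned only in }w,\\ w'+z&\text{on rows pruned only in }w',\\ u_a/\varepsilon&\text{on }I_a.\end{cases}\tag{4}
$$
Every pruned entry of the pair is now matched, and the sparse part corrects the retained entries. So rank $k+1$ reproduces $2k$ columns exactly.

**Projection step.** As $\varepsilon\to0$, we have $\varepsilon x_a\to u_a$. Each remaining column keeps its mask, and it can use any combination of $u_1,\dots,u_k$ to arbitrary accuracy at no further cost in rank. The vectors $u_a$ were arbitrary, and choosing them at random gives the following bound (see Appendix B).

**Proposition 1.** *For 2:4 sparsity, every $W$ and $H$, and $4\le k\le\min(m,n/2)$,*
$$
\mathrm{OPT}_{k+1}\le\Big(1-\frac{2k}{n}\Big)\Big(1-\frac{2\mu k}{m}\big(1-2^{-\lfloor m/k\rfloor}\big)\Big)\mathrm{OPT}_0 .
$$

### 2.3 The guarantee at every rank

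In general, the parameter count allows rank $r$ to reproduce
$$
h(r)=\frac{r(m-r)}{qm-r}
$$
columns. A random $r$-dimensional subspace removes the fraction $r/(qm)$ from each other column. These two savings combine to give exactly the parameter share:
$$
\Big(1-\frac{h(r)}n\Big)\Big(1-\frac r{qm}\Big)=1-\theta(r).
$$
The difficulty is that the exact fit uses almost all parameters of the column space, which must nevertheless look random to every other column. Our main result shows that both requirements can be met. Its proof is in Appendix A.

**Theorem 1.** *Suppose $n\le\kappa m$. There is a constant $C=C(N,M,\kappa)$ such that the following hold for every $W$ and every $H\succ0$.*

*(a) If $1\le r\le\min(m,n)$ and $s\ge C\big(1+\frac rm\log m\big)$ are integers, then*
$$
\mathrm{OPT}_{r+s}\le\Big(1-\frac{r(m+\mu n-r)}{qmn}\Big)_+\mathrm{OPT}_0 .\tag{5}
$$
*In particular, $\mathrm{OPT}_{r+s}\le(1-\theta(r))_+\,\mathrm{OPT}_0$ when $H$ is diagonal.*

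*(b) We can write $W=S+L$ exactly, with $S$ N:M sparse and $\operatorname{rank}L\le r_0+C$.*

The overhead is bounded for $r\le m/\log m$, and it is $o(r)$ whenever $r\to\infty$.

## 3 Frozen masks and limits of the guarantee

Let $S^0$ attain $\mathrm{OPT}_0$, with mask $\Omega^0$. Let $\mathrm{SEQ}_r$ be the value of (1) under the constraint $S=S^0$. This is the EoRA pipeline with an optimal pruner. Let $\mathrm{FIX}_r$ be the value of (1) when $S$ is only required to be supported on $\Omega^0$. The next two theorems are proved in Appendix B.

**Theorem 2.** *For every $W$ and $H$,*
$$
\mathrm{SEQ}_r\le\Big(1-\frac r{\min(m,n)}\Big)_+\mathrm{OPT}_0,\qquad
\mathrm{FIX}_r\le\Big(1-\frac r{\min(qm,n)}\Big)_+\mathrm{OPT}_0 .
$$
*Each bound is attained by an instance with $H=I$ and $\mathrm{OPT}_0>0$.*

So the guarantee of Theorem 1 is out of reach for any method that keeps the pruning mask.

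**Theorem 3.** *(a) If $r<r_0$, then for almost every $W$ we have $\mathrm{OPT}_r>0$ for all $H$.*

*(b) For every integer $z$ with $1\le z\le n$ and $z<qm-r$,*
$$
\inf_{W,H}\Big(1-\frac{\mathrm{OPT}_r}{\mathrm{OPT}_0}\Big)\le\frac{r(m-r)}{z\,(qm-r-z)} .
$$

Theorem 1 is therefore sharp in three respects.

- The rank in Theorem 1(b) is optimal up to an additive constant. For square 2:4 layers it is $(1-1/\sqrt2)n+O(1)$.
- For $r\le qm/2$ and $qm\ge4$, take $z=\min(n,\lfloor qm/4\rfloor)$. The worst-case gain over all Hessians is then $O(r/\min(m,n))$, which is the order of (5) when $n\le\kappa m$.
- If $n/m\to0$, $r\to\infty$ and $r\le qn$, take $z=n$. Together with (5), this shows that the worst-case gain over all Hessians is $(1+o(1))\,r/(qn)$.

## 4 Numerical values of the guarantees

The table evaluates our bounds on the layer shapes of Llama-3-8B, for the (2:4 + 64) configuration studied in [1] and diagonal Hessians. The middle two columns are exact worst cases from Theorem 2. The last column comes from Proposition 1 with $k=63$.

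| $m\times n$ | Frozen sparse part | Frozen mask | Joint optimization |
|---|---|---|---|
| $4096\times4096$ | 1.56% | 3.13% | at least 6.05% |
| $4096\times1024$ | 6.25% | 6.25% | at least 15.00% |
| $4096\times14336$ | 1.56% | 3.13% | at least 3.92% |
| $14336\times4096$ | 1.56% | 1.56% | at least 3.92% |

## 5 Related Work

**Sparse plus low-rank compression.** The methods of [1–4] compute feasible points of (1) or of its diagonal version. The closest earlier guarantee is the factor $1-r/\min(m,n)$ for a truncated-SVD correction of the pruning residual, which appears in SALR [5]. The first inequality of Theorem 2 is this Eckart–Young bound, included for comparison.

**Rigidity and matrix completion.** Valiant [6] showed that $(n-r)^2$ freely placed changes reduce any square matrix to rank $r$. Those changes fill a submatrix and need not be N:M sparse. For a fixed pattern, Bernstein, Blekherman and Sinn [7] bound the worst real completion rank by twice the generic complex one, and they show that the two can differ. Theorem 3(a) is the standard dimension count used in both works. These results concern exact representation and do not give error bounds at smaller ranks.

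**Cancellation between the components.** Tanner, Thompson and Vary [8] showed that sparse plus low-rank sets need not be closed, because the two components can diverge and cancel. We use this effect constructively. The idea of linearizing a homogeneous map at a nontrivial zero, in order to solve real equations, comes from Wang's pole placement theorem and its proof by Rosenthal, Schumacher and Willems [9, 10].

**Random subspaces.** Our projection step is a sketch-and-project step in the sense of Gower and Richtárik [11]. The staircase pattern in Appendix A resembles the sparse frames of Casazza et al. [12].

## 6 Conclusion and limitations

Once the mask may change, a low-rank component removes at least its parameter share of the pruning error, up to a small rank overhead, for every weight matrix and every diagonal Hessian. For square 2:4 layers at small rank, this is about four times the guarantee of a residual SVD.

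We have not shown that four is the best constant for square layers, and we do not know whether $\mu$ can be replaced by $1$ in (5). Our decompositions approach the bound through large entries that cancel, which matters in low precision. The guarantee concerns the optimum of (1), and fixed points of 3BASiL can fall short of it (Appendix B.2). We make no claim about perplexity.

## References

1. M. Makni, X. Meng, R. Mazumder. 3BASiL: An algorithmic framework for sparse plus low-rank compression of LLMs. arXiv:2603.01376.
2. M. Makni et al. HASSLE-free: A unified framework for sparse plus low-rank matrix decomposition for LLMs. 2025.
3. S. Zhang, V. Papyan. OATS: Outlier-aware pruning through sparse and low rank decomposition. 2024.
4. S.-Y. Liu et al. EoRA: Training-free compensation for compressed LLM with eigenspace low-rank approximation. arXiv:2410.21271.
5. L. Zhang et al. Sparsity-aware low-rank representation for efficient fine-tuning of large language models. arXiv:2601.16991.
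6. L. Valiant. Graph-theoretic arguments in low-level complexity. MFCS, 1977.
7. D. Bernstein, G. Blekherman, R. Sinn. Typical and generic ranks in matrix completion. arXiv:1802.09513.
8. J. Tanner, A. Thompson, S. Vary. Matrix rigidity and the ill-posedness of Robust PCA and matrix completion. arXiv:1811.05919.
9. X. Wang. Grassmannian, central projection, and output feedback pole assignment of linear systems. IEEE Trans. Automat. Control, 1996.
10. J. Rosenthal, J. Schumacher, J. Willems. Generic eigenvalue assignment by memoryless real output feedback. Systems Control Lett., 1995.
11. R. Gower, P. Richtárik. Randomized iterative methods for linear systems. SIAM J. Matrix Anal. Appl., 2015.
12. P. Casazza, M. Fickus, D. Mixon, Y. Wang, Z. Zhou. Constructing tight fusion frames. Appl. Comput. Harmon. Anal., 2011.
13. J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
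14. W. Hoeffding. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc., 1963.
15. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

## Appendix A Proof of Theorem 1

Row scaling preserves sparsity and rank. Replacing $W$ by $\Delta^{1/2}W$ and $H$ by $\Delta^{-1/2}H\Delta^{-1/2}$, we may assume that $\Delta=I$ in (2).

We use the following terms.

- A *pruned set* is a set $E$ containing $M-N$ rows of each band. The matrix $U_E$ consists of the rows of $U$ in $E$.
- A random matrix with $m$ rows is *invariant* if its law is unchanged by row sign changes and by row permutations that map bands to bands.
- An $\ell\times k$ matrix is *balanced* if, for every $t$, any $t$ of its rows have rank at least $tk/\ell$.
- For $\ell\ge k$, the $\ell\times k$ *staircase* is the set of positions $(x,a)$, with $0\le x<\ell$ and $0\le a<k$, for which $[x,x+1)$ meets $[a\ell/k,(a+1)\ell/k)$.

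Each row of the staircase lies within two consecutive columns, and each column has at most $\ell/k+2$ positions. The proof rests on three lemmas.

**Lemma A.1.** *Let $U$ be invariant, let $E$ be a pruned set, and put $\gamma=\mathbb E[\operatorname{rank}U_E]/(qm)$. Then for every $y\in\mathbb R^E$,*
$$
\mathbb E\min_b\|y-U_Eb\|_{G_E}^2\le(1-\mu\gamma)\|y\|_{G_E}^2 .
$$

**Lemma A.2.** *(a) A matrix with independent standard Gaussian entries on a set containing the staircase, and zeros elsewhere, is almost surely balanced.*

*(b) Let $k\le m$, and let $\tau$ be an integer with $m/k+1\le\tau\le m/(2M)$. There is an invariant, almost surely balanced $m\times k$ matrix $U$ with the following properties. Each row has at most $\tau k/m+1$ nonzeros. The supports of any two consecutive columns together meet each band at most once.*

*(c) If also $k\le(q-\eta)m$ and $\tau\ge2\eta^{-2}\log m$ for some $\eta>0$, then this matrix satisfies $\mathbb E[\operatorname{rank}U_E]\ge k-1$ for every pruned set $E$.*

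**Lemma A.3.** *Let $U\in\mathbb R^{m\times k}$ and $V\in\mathbb R^{d\times k}$ be balanced, where $k<m$, $k\le d$ and $(m-k)(d-k)\le pmd$. Suppose that $UV^\top$ is N:M sparse and has at most $\varphi$ nonzeros in each row. Put $f=\lceil\varphi m/(m-k)\rceil$.*

*Then for every $Y\in\mathbb R^{m\times d}$ and all small $\varepsilon>0$, there are matrices $U_\varepsilon,V_\varepsilon$ with $k+f$ columns such that $Y-U_\varepsilon V_\varepsilon^\top$ is N:M sparse, and $U_\varepsilon\to[U\ \,0]$ as $\varepsilon\to0$.*

We now prove the theorem. Implied constants depend only on $N$, $M$ and $\kappa$.

**Reductions.** Since $\theta(qm)>1$ and $\theta(n)>1$, we have $r_0\le\min(qm,n)$. For $0\le x<qm$,
$$
h(x)=x+\frac{pmx}{qm-x},\qquad \theta(x)\ge1\iff h(x)\ge n .\tag{6}
$$
At $x=r_0-1$ this gives $n(qm-x)>x(m-x)\ge pmx$, so $x<qm/(1+p/\kappa)$. Define $\eta>0$ by $2\eta=q-q/(1+p/\kappa)$.

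If $m$ or $n$ is bounded, the theorem holds with $L=W$. We may therefore take $m$ large. Then $r_0\le(q-\eta)m$, and
$$
k\le h(k)\le k/\eta\qquad\text{for }k\le r_0 .\tag{7}
$$
If $r_0\le4M$, then $n\le h(r_0)$ is bounded. So we may assume $r_0>4M$.

For $r\ge r_0$, part (a) follows from part (b). For $r<4M$, it follows from the case $r=4M$ after enlarging $C$, because $x(m+\mu n-x)$ increases on $[0,m/2]$. It remains to prove (b), and to prove (a) for $4M\le r<r_0$.

**Choice of factors.** Choose the parameters as follows.

- For (b), take $k=r_0$ and $\tau=\lceil m/k\rceil+1$.
- For (a), take $k=r+1$ and $\tau=\lceil m/k\rceil+1+\lceil2\eta^{-2}\log m\rceil$.

In both cases $\tau\le m/(2M)$, because $k\ge4M$ and $m$ is large. Put $d=\min(n,\lfloor h(k)\rfloor)$. By (7), $k\le d\le k/\eta$. The inequality $d\le h(k)$ is equivalent to $(m-k)(d-k)\le pmd$.

Let $U$ be given by Lemma A.2(b). By Lemma A.2(a), we can fix a balanced matrix $V$ supported on the $d\times k$ staircase. Each column of $UV^\top$ combines at most two consecutive columns of $U$, so $UV^\top$ is N:M sparse. Each of its rows has at most
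$$
\varphi=(\tau k/m+1)(1/\eta+2)
$$
nonzeros. Hence Lemma A.3 applies almost surely. Since $m-k\ge pm$, we have $f=O(1)$ in case (b) and $f=O(1+\frac rm\log m)$ in case (a).

In case (b), $d=n$ by (6). Applying Lemma A.3 with $Y=W$ proves (b).

**Error bound.** Now consider case (a). By (6), $h(r+1)\ge h(r)+1$ and $n>h(r)$, so $d\ge h(r)$.

Let $E_j$ and $e_j$ be the pruned set and the error of column $w_j$ in an optimal pruning. By (3), $e_j=\|(w_j)_{E_j}\|^2_{G_{E_j}}$. Let $J$ index $d$ columns with the largest errors, so that $\sum_{j\notin J}e_j\le(1-d/n)\mathrm{OPT}_0$.

Apply Lemmas A.1 and A.2(c) to each $j\notin J$ and sum the expectations. Some balanced realization of $U$ and some vectors $b_j$ then satisfy
$$
\sum_{j\notin J}\|(w_j-Ub_j)_{E_j}\|^2_{G_{E_j}}\le\Big(1-\frac{\mu r}{qm}\Big)\Big(1-\frac{h(r)}n\Big)\mathrm{OPT}_0 .\tag{8}
$$

Apply Lemma A.3 to the columns of $W$ in $J$. Let $L_\varepsilon$ equal $U_\varepsilon V_\varepsilon^\top$ on $J$, and let its $j$-th column be $U_\varepsilon\binom{b_j}{0}$ for $j\notin J$. Its rank is at most $k+f=r+1+f$. With the best sparse part, the error on $J$ is zero. With pruned sets $E_j$, the error on the other columns tends to the left side of (8). So $\mathrm{OPT}_{r+1+f}$ is at most the right side of (8). Finally, since $\mu\le1$,
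$$
\Big(1-\frac{\mu r}{qm}\Big)\Big(1-\frac{h(r)}n\Big)\le1-\frac{\mu r}{qm}-\frac{h(r)}n\Big(1-\frac r{qm}\Big)=1-\frac{r(m+\mu n-r)}{qmn}.
$$
This proves (a). ∎

### A.1 Proof of Lemma A.1

Write $G=G_E$, and let $G_{\rm b}$ be its block-diagonal part along the bands. By (2) and (3), $\mu I\preceq G\preceq H_{EE}$. Hence $\mu I\preceq G_{\rm b}\preceq I$.

Let $P$ be the Euclidean projector onto the range of $U_E$. Every permutation of $E$ that respects its division into bands extends to a permutation of all rows that maps bands to bands. The law of $P$ is therefore invariant under conjugation by these permutations and by sign changes. The permutations act transitively on $E$, and also on ordered pairs of rows from different bands. In particular, $\mathbb EP=\gamma I$.

The map $\Phi(A)=\mathbb E[PAP]$ preserves the semidefinite order, and $\Phi(I)=\gamma I$. For $i,j$ in different bands, let $A_{ij}$ have ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. Sign invariance gives
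$$
\Phi(A_{ij})=cA_{ij},\qquad c=\mathbb E[P_{ii}P_{jj}+P_{ij}^2]\ge0 .
$$
By transitivity, $c$ does not depend on the pair. Since $A_{ij}\preceq I$, we have $c\le\gamma$. (If there is only one band, put $c=0$.) The matrix $G-G_{\rm b}$ is a linear combination of the $A_{ij}$, so
$$
\Phi(G)=c(G-G_{\rm b})+\Phi(G_{\rm b})\preceq c(G-\mu I)+\gamma I\preceq\frac\gamma\mu(G-\mu I)+\gamma I=\frac\gamma\mu G .
$$
The vector $\mu Py$ lies in the range of $U_E$, and
$$
\mathbb E\|y-\mu Py\|_G^2=(1-2\mu\gamma)\|y\|_G^2+\mu^2y^\top\Phi(G)y\le(1-\mu\gamma)\|y\|_G^2 .\qquad∎
$$

### A.2 Proof of Lemma A.2

(a) Almost surely, the rank of each submatrix equals the size of a largest matching in its support. Give the staircase position $(x,a)$ a weight equal to $k/\ell$ times the length of the overlap of its two intervals. Each row has total weight $k/\ell\le1$, and each column has total weight $1$. Any $t$ rows thus carry a fractional matching of size $tk/\ell$. In a bipartite graph there is an integral matching at least as large.

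(b) Index the rows provisionally by $\mathbb Z_m$. Fill column $a$ with independent standard Gaussians on the cyclic *window* of $\tau$ positions starting at $\lfloor am/k\rfloor$. Then relabel the positions by a uniformly random bijection that maps the residue classes modulo $m/M$ onto the bands. The resulting matrix $U$ is invariant.

Since $\tau\ge m/k+1$, the windows contain the staircase, so $U$ is almost surely balanced. A given position lies in window $a$ only if $am/k$ lies in a certain arc of length $\tau$. This holds for at most $\tau k/m+1$ values of $a$. Two consecutive windows lie in a cyclic interval of length $2\tau\le m/M$, which meets each residue class at most once.

(c) In each residue class, the positions labelled by $E$ form a uniformly random subset of size $M-N$, independently across classes. For a fixed set of $t$ positions, the number labelled by $E$ is thus a sum of independent hypergeometric variables, with total mean $qt$.

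By [14, Theorem 4], the moment generating function of this number is at most that of a binomial variable with parameters $(t,q)$. Hoeffding's bound then shows that the number is below $(q-\eta)t$ with probability at most $e^{-2\eta^2t}$. There are at most $m^2$ cyclic intervals. So with probability at least $1-1/m$, the set $E$ has density at least $q-\eta\ge k/m$ in every cyclic interval of length at least $\tau$.

On this event, consider any $t$ windows. Their union has at least $tm/k$ positions, because the windows contain the staircase. The union is also a disjoint union of cyclic intervals of length at least $\tau$. It therefore contains at least $t$ rows of $E$. By Hall's theorem, $U_E$ almost surely has rank $k$ on this event. Hence $\mathbb E[\operatorname{rank}U_E]\ge k(1-1/m)\ge k-1$. ∎

### A.3 Proof of Lemma A.3

Choose $V'\in\mathbb R^{d\times f}$ generically, and put $\tilde U=[U\ \,0]$ and $\tilde V=[V\ \,V']$. Let $F$ be the support of $\tilde U\tilde V^\top=UV^\top$, and define
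$$
\mathcal K=\{Z\in\mathbb R^{m\times d}:\ \tilde U^\top Z=0,\ Z\tilde V=0\}.
$$
For a set $B$ of positions, let $\mathcal K(B)$ be the subspace of $\mathcal K$ supported on $B$. We first find a mask $\Omega\supseteq F$ with $\mathcal K(\Omega^c)=0$.

**A dimension bound.** Let $B_i$ be the set of columns that $B$ occupies in row $i$. Let $\delta_i$ be the dimension of the space of row vectors $y$ supported on $B_i$ with $y\tilde V=0$. Since $V$ is balanced and $V'$ is generic,
$$
\delta_i\le\big((1-k/d)|B_i|-f\big)_+ .\tag{9}
$$
Choose a row basis $R$ of $U$ greedily, in decreasing order of $\delta_i$. Since $U$ is balanced, for each $t\ge1$ the basis contains at least the fraction $k/m$ of the rows with $\delta_i\ge t$. Summing over $t$ gives $\sum_{i\in R}\delta_i\ge(k/m)\sum_i\delta_i$.

The equation $U^\top Z=0$ determines the rows of $Z$ in $R$ from its other rows. Therefore
$$
\dim\mathcal K(B)\le\sum_{i\notin R}\delta_i\le(1-k/m)\sum_i\delta_i .\tag{10}
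$$

Give each group $g$ the capacity $c_g=N-|F\cap g|\ge0$, and let $B$ be a union of groups. Suppose $B$ has $t$ groups in a given band. By (9), that band contributes at most
$$
M(1-k/m)\big((1-k/d)t-f\big)_+\le(Nt-M\varphi)_+
$$
to the right side of (10). The band contains at most $M\varphi$ positions of $F$, so this is at most the total capacity of those $t$ groups. Summing over the bands gives
$$
\dim\mathcal K(B)\le\sum_{g\subseteq B}c_g .\tag{11}
$$

**Choice of the mask.** We use the following case of the matroid intersection theorem [13]. Let a finite family of vectors be partitioned into groups with capacities $c_g$. The largest linearly independent subfamily that respects the capacities has size
$$
\min_B\Big(\sum_{g\subseteq B}c_g+\text{rank of the vectors outside }B\Big),
$$
where $B$ ranges over unions of groups.

Apply this to the coordinate functionals on $\mathcal K(F^c)$. Those outside $B$ have rank $\dim\mathcal K(F^c)-\dim\mathcal K(B\setminus F)$. By (11), the minimum is at least $\dim\mathcal K(F^c)$. So some set of positions that respects the capacities gives a basis of the dual of $\mathcal K(F^c)$.

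The union of this set with $F$ has at most $N$ positions in each group. Extend it to a mask $\Omega$. An element of $\mathcal K$ that vanishes on $\Omega$ lies in $\mathcal K(F^c)$ and is annihilated by a basis of its dual. Hence $\mathcal K(\Omega^c)=0$.

**Solving the equations.** Define $\Psi(A,A')=(AA'^\top)|_{\Omega^c}$. Since $F\subseteq\Omega$, we have $\Psi(\tilde U,\tilde V)=0$. The differential of $\Psi$ at this point is
$$
(A,A')\mapsto(A\tilde V^\top+\tilde UA'^\top)|_{\Omega^c}.
$$
The orthogonal complement of its range is $\mathcal K(\Omega^c)=0$, so it is surjective.

By the submersion theorem, for small $\varepsilon$ there are $(A_\varepsilon,A'_\varepsilon)\to(\tilde U,\tilde V)$ with $\Psi(A_\varepsilon,A'_\varepsilon)=\varepsilon Y|_{\Omega^c}$. Take $U_\varepsilon=A_\varepsilon$ and $V_\varepsilon=A'_\varepsilon/\varepsilon$. Then $Y-U_\varepsilon V_\varepsilon^\top$ is supported on $\Omega$. ∎

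## Appendix B Remaining proofs

### B.1 Proof of Proposition 1

Normalize so that $\Delta=I$. Cut $\mathbb Z_m$ into $k$ intervals of lengths $\lfloor m/k\rfloor$ or $\lceil m/k\rceil\le m/4$, and relabel the positions at random as in Lemma A.2(b). The resulting sets $I_a$ meet each band at most once. Let $u_a$ have independent standard Gaussian entries on $I_a$. Then $U=[u_1\cdots u_k]$ is invariant.

A pruned set $E$ misses $I_a$ with probability $2^{-|I_a|}$. The supports are disjoint, so
$$
\mathbb E[\operatorname{rank}U_E]\ge k\big(1-2^{-\lfloor m/k\rfloor}\big).
$$
In an optimal pruning, the columns other than the worst $2k$ have total error at most $(1-2k/n)\mathrm{OPT}_0$. Apply Lemma A.1 to these columns, and fix a realization of $U$ whose total error is at most the mean. Fit the worst $2k$ columns by (4), use $\varepsilon x_a$ in place of $u_a$ in the other columns, and let $\varepsilon\to0$. All low-rank columns lie in the span of $x_1,\dots,x_k,z$. ∎

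### B.2 Proof of Theorem 2

The first inequality follows from the Eckart–Young theorem applied to $H^{1/2}(W-S^0)$. Since $\mathrm{FIX}_r\le\mathrm{SEQ}_r$, it also gives the second inequality when $n\le qm$.

Now let $n>qm$. We may assume $r\le qm$. Let $U$ have $r$ independent $\mathcal N(0,H^{-1})$ columns. For each pruned set $E$, the matrix $G_E^{1/2}U_E$ is standard Gaussian, so its range is a uniformly random $r$-dimensional subspace of $\mathbb R^{qm}$. By (3), the best vector in the range of $U$ removes the fraction $r/(qm)$ of each column's error in expectation. Some realization does at least this well in total.

For equality, take $H=I$ and $W=K\mathbf 1_\Omega+R$. Here $K>1$, $\Omega$ is a mask, and $R$ has $t$ unit entries, placed outside $\Omega$ in distinct rows and columns. The unique optimal pruning is $K\mathbf 1_\Omega$, and $\mathrm{OPT}_0=t$.

- If $\Omega$ avoids the diagonal, we can take $t=\min(m,n)$. Then $\mathrm{SEQ}_r=(t-r)_+$.
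- If $\Omega$ retains the same rows in every column, we can take $t=\min(qm,n)$. The pruned positions form a full submatrix, so $\mathrm{FIX}_r=(t-r)_+$. ∎

*Remark.* In the first example, let $L$ consist of $r$ of the unit entries of $R$. Set both sparse iterates of 3BASiL to $K\mathbf 1_\Omega$ and its multiplier to $R-L$. Substitution into the updates of [1] shows that this state is fixed whenever the penalty exceeds $1/K$, provided the tie in the SVD is resolved in favor of $L$. Shrinking the other entries of $R$ slightly removes the tie. The gain at such fixed points is arbitrarily close to $r/\min(m,n)$.

### B.3 Proof of Theorem 3

Let $\mathcal Y_d$ be the closure of the set of $m\times d$ matrices $S+L$ with $S$ N:M sparse and $\operatorname{rank}L\le r$. There are finitely many masks, and taking the closure preserves the dimension of a semialgebraic set [15, §2.8]. So for $r\le\min(m,d)$,
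$$
\dim\mathcal Y_d\le pmd+r(m+d-r).\tag{12}
$$

(a) If $r<r_0$, then (12) gives $\dim\mathcal Y_n<mn$. Almost every $W$ lies outside this closed set.

(b) Put $d_*=r(m-r)/(qm-r-z)$, and note that $d_*\ge r$. Let $d$ be an integer with $d_*<d\le z$. Consider the pairs $(Q,T)\in\mathbb R^{m\times z}\times\mathbb R^{z\times d}$ with $\operatorname{rank}T=d$ and $QT\in\mathcal Y_d$.

For fixed $T$, the map $Q\mapsto QT$ has a kernel of dimension $m(z-d)$. By (12), these pairs form a semialgebraic set of dimension at most
$$
zd+m(z-d)+pmd+r(m+d-r)=mz-(d-d_*)(qm-r-z)<mz .
$$
We can therefore fix a matrix $Q$ of rank $z$ that occurs in no such pair, for any such $d$.

Every $Y\in\mathcal Y_n$ with columns in the range of $Q$ then has rank at most $d_*$. Otherwise, a maximal independent set of its columns would give such a pair.

Let $\Pi$ be the orthogonal projector onto the range of $Q$. Since $z\le n$, we can choose $W$ with $WW^\top=\Pi$. Let $H_K=I+K(I-\Pi)$. The choice $S=0$ shows that $\mathrm{OPT}_0\le z$ for every $K$.

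Take feasible matrices $Y_K=S+L$ with error at most $\mathrm{OPT}_r+1/K$. They are bounded, and $(I-\Pi)Y_K\to0$ as $K\to\infty$. Every limit point $Y$ thus lies in $\mathcal Y_n$ and has columns in the range of $Q$, so its rank is at most $d_*$. By the Eckart–Young theorem, $\|W-Y\|_F^2\ge z-d_*$.

Since $H_K\succeq I$, we get $\liminf_{K\to\infty}\mathrm{OPT}_r\ge z-d_*$. The infimum of the gain is therefore at most $d_*/z$. ∎
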